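# Efficient Group Randomized-Adaptive Designs When Delay and Missingness Depend on the Response but Not on the Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

A response-adaptive design can converge to the wrong allocation when the chance that a response is reported depends on its value. We study two-treatment group trials with exponential-family responses, a compact parameter set and a positive reporting rate. Delay and missingness may depend in an unknown way on the response and on the history of the trial. We show that the minimax allocation error is governed by the modulus of continuity of the target with respect to the likelihood ratio between the treatments.

Suppose further that reporting does not depend on the treatment, given the response and the history. Then a target is attainable exactly when it is a function of that ratio. For smooth functions of the ratio we construct a design that needs no reporting model and no tail condition on the delays. It is locally asymptotically minimax at interior parameters when the reporting probability is bounded away from one. In one-parameter families, Neyman allocation admits a design with centered normal limits, including at and near equal treatments, exactly when the variance function is quadratic. For normal responses with unknown means and variances, no design attains it consistently.

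## 1 Preliminaries

A response-adaptive design steers the proportion of patients on each treatment toward a target that depends on unknown parameters. Hu, Rosenberger and Zhang [1] obtained the Cramér–Rao bound for the variance of this proportion. Hu, Zhang and He [2] attained it with the efficient randomized-adaptive design (ERADE). L.-X. Zhang [3] gave efficient designs whose allocation probabilities also converge to the target.

Bai, Hu and Rosenberger [4] and Hu et al. [5] treated delayed responses under tail conditions that make the pending responses negligible. Zhai et al. [6] added group enrollment and missing responses. G. Zhang and L. Zhang [7] proposed Group ERADE, which is the starting point of this paper. They note that using only the reported responses may cause bias, and their theory assumes that missingness is independent of the response.

That assumption fails if patients leave because they are not improving. Delay can likewise depend on the response, as when failures are reported sooner than successes. For bandit algorithms, Chen et al. [8] studied missing responses by simulation. Mahrooghi et al. [9] obtained regret bounds under nonignorable missingness, using an auxiliary variable and a bounded condition number.

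For independent observations, nonignorable missingness can be handled with a shadow variable, which is related to the response but not to missingness given the response [10, 11]. Imai [12] used the randomized treatment in this role for binary outcomes. Zhao and Ma [13] developed estimation that avoids estimating the missingness mechanism, and Li, Miao and Tchetgen Tchetgen [14] treated means when the joint distribution is not identified. Three further difficulties arise in an adaptive trial. Reporting can change with time and with the history. The allocation itself must be controlled. Finally, the treatment ceases to be a useful shadow variable when the two treatments are equally effective.

This paper gives three results for two treatments, exponential-family responses, a compact parameter set and a positive reporting rate. We call reporting *blind* if it does not depend on the treatment, given the response and the history.

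1. We determine the minimax allocation error for every continuous target, up to constants multiplying a modulus of continuity and its argument. Departures from blindness are allowed (Theorem 2.1).
2. Under blind reporting, we construct a group design for targets that are smooth functions of the likelihood ratio (Theorem 2.2). We prove a matching variance bound at interior parameters when the reporting probability is bounded away from one (Theorem 2.3). The same theorem shows that allocation probabilities which keep oscillating, as in ERADE, lose information.
3. Under blind reporting, we classify all smooth targets for one-parameter families, and all targets of the usual ratio form in any dimension (Theorem 2.4 and Corollary 2.5).

Section 2 gives the design and its properties, Section 3 gives examples, and Section 4 concludes. The proofs are in the appendix.

## 2 Group Designs with Nonignorable Delayed and Missing Responses

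### 2.1 Framework

Patients enter in groups of sizes $\chi_j\ge1$, and $\tau_j=\chi_1+\cdots+\chi_j$. The data are examined after each group. The sizes are nonrandom; sizes independent of the patients are covered by conditioning. Limits are taken along $n=\tau_J$ as $J\to\infty$.

**Assumption 1.** $\chi_j=O(\tau_j^{2/3})$.

**Condition 1.** The response to treatment $k$ has density $f_{\theta_k}$, where
$$f_\eta(y)=\exp\{\eta^\top T(y)-A(\eta)\}$$
is a minimal $d$-parameter exponential family with respect to a measure $m$. The parameter $\theta=(\theta_1,\theta_2)$ ranges over a compact set $\Theta$ of pairs of interior natural parameters. The target $\rho:\Theta\to[3a,1-3a]$ is continuous, with $a>0$.

Put $z(y)=(1,T(y)^\top)^\top$ and $e=(1,0,\dots,0)^\top$. The likelihood ratio between the treatments is
$$\frac{f_{\theta_1}(y)}{f_{\theta_2}(y)}=\exp\{\Lambda(\theta)^\top z(y)\},\qquad 
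\Lambda(\theta)=\begin{pmatrix}A(\theta_2)-A(\theta_1)\\ \theta_1-\theta_2\end{pmatrix}.$$

Let $X_i=1$ if patient $i$ receives treatment 1 and $X_i=0$ otherwise, and let $N_n=\sum_{i\le n}X_i$. The response is $Y_i$, and $Z_i=z(Y_i)$. It is reported at look $V_i$, no earlier than the look following the patient's group. A missing response has $V_i=\infty$. Write
$$R_{ij}=I(V_i\le j),\qquad \mathcal F_i=\sigma(X_l,Y_l,V_l:l\le i).$$
Given $\mathcal F_{i-1}$ and assignment to treatment $k$, the response $Y_i$ has density $f_{\theta_k}$.

A *design* specifies $p_i=P(X_i=1\mid\mathcal F_{i-1})$ as a function of the earlier assignments and the reports received. It may depend on $n$. A *reporting mechanism* specifies
$$w_{ijk}(y)=P(R_{ij}=1\mid \mathcal F_{i-1},\ \text{treatment }k,\ Y_i=y).$$
These functions are unknown. They may depend on the whole past, including unreported responses.

Fix a set $B$ on which $T$ is bounded and for which $\int_Bzz^\top dm$ is nonsingular. For binary responses, $B=\{0,1\}$. Let $f_-$ and $f_+$ be the infimum and supremum of $f_{\theta_2}(y)$ over $\Theta\times B$. Fix $n_0$ and $0<\varepsilon\le f_-/(4f_+)$. The upper restriction on $\varepsilon$ is used only in lower bounds.

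**Assumption 2.** For every history, every $y\in B$ and every $j$ with $\tau_j\ge n_0$,
$$\frac1{\tau_j}\sum_{i\le\tau_j}\min_k w_{ijk}(y)\ge\varepsilon .$$

A *configuration* consists of a parameter in $\Theta$ and a mechanism satisfying Assumption 2. For $\kappa\in[0,1]$, let $\mathcal M_\kappa$ be the set of configurations with $|w_{ij1}(y)-w_{ij2}(y)|\le\kappa$ throughout. The blind configurations form $\mathcal M_0$.

The proposed design applies to the following targets.

**Condition 2.** On $\Theta$ we have $\rho=\varphi\circ\Lambda$, where $\varphi:\mathbb R^{d+1}\to[2a,1-2a]$ is Lipschitz.

Let $\mathcal L$ be a closed ball containing $\Lambda(\Theta)$ in its interior, and put
$$\pi(y;\lambda,p)=\frac{p\exp\{\lambda^\top z(y)\}}{1-p+p\exp\{\lambda^\top z(y)\}}.$$

**Initial Step.** Assign each patient in the first group by a fair coin.

**Estimation Step.** After group $j$, let $\widehat\lambda_j$ be the maximizer of smallest norm over $\mathcal L$ of
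$$\ell_j(\lambda)=\sum_{i\le\tau_j}R_{ij}\big[X_i\log\pi(Y_i;\lambda,p_i)+(1-X_i)\log\{1-\pi(Y_i;\lambda,p_i)\}\big].$$
Then set
$$\widetilde\lambda_j=\widehat\lambda_j-\frac{e}{\tau_j}\sum_{i\le\tau_j}\frac{X_i-p_i}{p_i(1-p_i)},\qquad \widehat\rho_j=\varphi(\widetilde\lambda_j).\tag{2.1}$$

**Allocation Step.** Assign the patients of group $j+1$ independently to treatment 1 with probability
$$p^{(j+1)}=\widehat\rho_j+\frac{\tau_j\widehat\rho_j-N_{\tau_j}}{\tau_j^{3/4}},\quad\text{truncated to }[a,1-a].\tag{2.2}$$

**Repeated Step.** Repeat the last two steps after every group.

**Remark 1.** Under blind reporting, a reported response $y$ comes from treatment 1 with probability $\pi(y;\Lambda(\theta),p_i)$, because the reporting probability cancels. This is the conditioning device of [10]. The correction in (2.1) uses the assignments of all patients, reported or not. It corresponds to the intercept correction for case-control studies [15]. Rule (2.2) has a diverging gain, as in [3].

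### 2.2 Asymptotic Properties

Assumption 1 and Condition 1 are in force throughout. Following the approach of Donoho and Liu [16], define
$$\omega(t)=\max\{|\rho(\theta)-\rho(\vartheta)|:\theta,\vartheta\in\Theta,\ |\Lambda(\theta)-\Lambda(\vartheta)|\le t\}.$$

**Theorem 2.1.** There are constants $c,C>0$ such that the following hold for all large $n$.

(i) There is a design such that, for all $\kappa\in[0,1]$ and $x\ge0$,
$$\sup_{\mathcal M_\kappa}P\left\{\Big|\frac{N_n}n-\rho(\theta)\Big|>\omega\Big(C\kappa+\frac{Cx}{\sqrt n}\Big)+\frac1n\right\}\le C\exp(-x^2).$$

(ii) For every design, all $\kappa\in[0,1]$ and all $x\ge0$,
$$\sup_{\mathcal M_\kappa}P\left\{\Big|\frac{N_n}n-\rho(\theta)\Big|\ge\frac12\,\omega\Big(c\kappa+\frac{cx}{\sqrt n}\Big)\right\}\ge\frac14\exp(-x^2).$$

Moreover, a design consistent at every blind configuration exists if and only if $\rho$ is a function of $\Lambda$.

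To state the exact variance, we say that a sequence of blind configurations, with parameters $\theta^{(n)}$, *converges to* $(\theta,w)$ if $\theta^{(n)}\to\theta$ and
$$\frac1{\tau_j}\sum_{i\le\tau_j}w_{ij1}(y)\xrightarrow{P}w(y)\quad\text{for }m\text{-almost every }y\tag{2.3}$$
whenever $j=j_n\le J$ and $\tau_j/n\to1$. Here $w$ is nonrandom.

For example, suppose that a response $y$ is eventually reported with probability $w(y)$, after a number of looks with distribution function $F(\cdot\mid y)$. Then (2.3) holds for any proper $F$, since $\tau_{j-l}/\tau_j\to1$ for each $l$. Assumption 2 holds for a suitable $n_0$ if $\inf_Bw(y)F(l\mid y)>\varepsilon$ for some $l$.

Write $\nu=\rho(\theta)$ and $\dot\varphi=\nabla\varphi(\Lambda(\theta))$. For $0<p<1$ define
$$\mathbf K(p)=\int zz^\top w\,\frac{p(1-p)f_{\theta_1}f_{\theta_2}}{pf_{\theta_1}+(1-p)f_{\theta_2}}\,dm,\qquad 
\boldsymbol\Sigma(p)=\mathbf K(p)^{-1}-\frac{ee^\top}{p(1-p)},$$
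and put
$$\sigma^2=\dot\varphi^\top\boldsymbol\Sigma(\nu)\dot\varphi.$$

**Theorem 2.2.** Under Condition 2, the proposed design has the following properties.

(i) Uniformly over $\mathcal M_0$,
$$E\{N_n-n\rho(\theta)\}^4\le Cn^2,\qquad E\{p^{(j+1)}-\rho(\theta)\}^2\le C\tau_j^{-1/2}.$$

(ii) If the configurations converge to $(\theta,w)$ and $\varphi$ is $C^1$ near $\Lambda(\theta)$, then
$$\sqrt n\,\{N_n/n-\rho(\theta^{(n)})\}\xrightarrow{D}\mathrm N(0,\sigma^2),$$
with convergence of the first two moments.

A design is *locally unbiased* at $(\theta,w)$ if $EN_n-n\rho(\theta^{(n)})=o(\sqrt n)$ along every sequence converging to $(\theta,w)$. In the setting of Theorem 2.2(ii), the proposed design has this property.

**Theorem 2.3.** Assume Condition 2. Let $\theta$ be interior to $\Theta\subset\mathbb R^{2d}$, let $\varphi$ be $C^1$ near $\Lambda(\theta)$, and let $w\ge0$ satisfy $\inf_Bw>\varepsilon$ and $\sup w<1$.

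(i) For every design there are configurations converging to $(\theta,w)$ along which
$$\liminf\ n^{-1}E\{N_n-n\rho(\theta^{(n)})\}^2\ge\sigma^2.$$

(ii) Let $\theta_1\ne\theta_2$ and let the design be locally unbiased at $(\theta,w)$. Consider the configuration with parameter $\theta$ in which a response $y$ is reported at once with probability $w(y)$, and otherwise never. Suppose that the average of the laws of $p_1,\dots,p_n$ converges weakly to $\Gamma$ along a subsequence. Along that subsequence,
$$\liminf\ n^{-1}\operatorname{Var}N_n\ \ge\ \sup_h\Big\{2h^\top\dot\varphi-\int h^\top\mathbf I(p)h\,d\Gamma(p)\Big\},\tag{2.4}$$
where $\mathbf I(p)=\boldsymbol\Sigma(p)^{-1}$ and $\mathbf I(0)=\mathbf I(1)=0$. If $\dot\varphi\ne0$, the right side exceeds $\sigma^2$ unless $\Gamma$ is the point mass at $\nu$.

**Remark 2.** Apart from ties, Group ERADE uses the probabilities $\alpha\widehat\rho_j$ and $1-\alpha(1-\widehat\rho_j)$. Take $0<\alpha<1$ and any consistent estimator $\widehat\rho_j$, and suppose that ties affect a vanishing proportion of patients. In the setting of Theorem 2.3(ii), $\Gamma$ then has mean $\nu$ and variance $(1-\alpha)^2\nu(1-\nu)$. So if $\dot\varphi\neq0$, the rule cannot be both locally unbiased and efficient.

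As $\theta$ approaches a point with $\theta_1=\theta_2$, the matrix $\mathbf I(p)$ tends to $p(1-p)$ times a fixed matrix. The ratio of the bound (2.4) to $\sigma^2$ therefore tends to $1/\{\alpha(2-\alpha)\}$. This is $9/8$ for $\alpha=2/3$, and it diverges as the rule becomes deterministic.

### 2.3 Target Allocation Proportions

All parameters with $\theta_1=\theta_2$ have $\Lambda=0$, so the response distribution is not identified when the treatments are equal. For one-parameter families this does not prevent allocation at the rate $n^{-1/2}$.

**Theorem 2.4.** Let $d=1$ and $\Theta=H\times H$, where $H$ is a nondegenerate compact interval. Let $\rho$ be $C^3$ near $\Theta$.

(i) A design consistent at every blind configuration exists if and only if $\rho(\eta,\eta)$ is constant on $H$. In that case Condition 2 holds, with $\varphi$ of class $C^1$ near $\Lambda(\theta)$ whenever $\theta_1\ne\theta_2$.

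(ii) If $\rho(\eta,\eta)$ is constant on $H$, the following are equivalent.

- (a) For some design, $\sqrt n\{N_n/n-\rho(\theta^{(n)})\}$ has a centered, possibly degenerate, normal limit along every convergent sequence of configurations.
- (b) $\partial_1\rho(\eta,\eta)=b_0+b_1A'(\eta)$ on $H$, for constants $b_0,b_1$.
- (c) Condition 2 holds with $\varphi$ of class $C^1$ near all of $\Lambda(\Theta)$.

All four targets considered in [7] have the form
$$\rho(\theta)=\frac{\exp u(\theta_1)}{\exp u(\theta_1)+\exp u(\theta_2)}.\tag{2.5}$$

**Corollary 2.5.** Let $\Theta=H\times H$, where $H$ is compact and convex with nonempty interior. Let $\rho$ be given by (2.5), with $u$ of class $C^3$ near $H$. Consider the property
$$u(\eta)=\text{const}+b_0^\top\eta+b_1A(\eta)\quad\text{on }H.\tag{2.6}$$

(i) If (2.6) holds, both parts of Theorem 2.2 apply at every $\theta$.

(ii) If (2.6) fails and $d=1$, Theorem 2.2(i) applies, and Theorem 2.2(ii) applies when $\theta_1\ne\theta_2$. No design has property (a).

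(iii) If (2.6) fails and $d\ge2$, no design is consistent at every blind configuration.

**Remark 3.** Let $T(y)=y$, with mean $\mu=A'(\eta)$ and variance function $v(\mu)=A''(\eta)$. Neyman allocation has $u=\frac12\log A''$, so $u'(\eta)=\frac12v'(\mu)$. Thus (2.6) holds exactly when $v$ is a polynomial of degree at most two. By Morris [17], these are the normal, Poisson, gamma, binomial, negative binomial and generalized hyperbolic secant families.

## 3 Examples

### 3.1 The Case of Binary Response

Let $P_k=1-Q_k$ be the success probabilities. Up to a constant, (2.6) says that $u=s\log P+t\log Q$. This includes the RSIHR target [18], with $(s,t)=(\frac12,0)$, the Neyman target, with $(\frac12,\frac12)$, and the urn target, with $(0,-1)$.

In the coordinates $(\log(P_1/P_2),\log(Q_1/Q_2))$, the matrix $\mathbf K$ is diagonal and $e$ becomes $(1,1)^\top$. With $\nu_1=\nu$ and $\nu_2=1-\nu$, we obtain
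$$\sigma^2=\nu_1^2\nu_2^2\sum_{k=1}^2\frac1{\nu_k}\left[P_kQ_k\Big(\frac s{P_k}-\frac t{Q_k}\Big)^2+\frac{s^2}{P_k}\frac{1-w(1)}{w(1)}+\frac{t^2}{Q_k}\frac{1-w(0)}{w(0)}\right].$$
The first term gives the complete-data bound of [1]. The other two vanish when $w\equiv1$. Hence, if every response eventually arrives, the proposed design attains the complete-data bound for these targets. The delay laws of successes and failures may be different, unknown and without finite moments, provided they are common to the two treatments.

### 3.2 The Case of Continuous Response

For exponential responses, Neyman allocation has $u=A$, so Corollary 2.5(i) applies.

For $\mathrm N(\mu,s^2)$ responses with both parameters unknown, the functions (2.6) are the linear combinations of
$$1,\qquad \mu/s^2,\qquad 1/s^2,\qquad \mu^2/(2s^2)+\log s.$$
The two Gaussian targets in [7] have $u=\log s$ and $u=\log s-\frac12\log\mu$. Neither is such a combination on an open set, so neither can be attained consistently over $\mathcal M_0$. The proof uses mechanisms that report no response outside $B$, which Assumption 2 permits.

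### 3.3 A Clinical Trial Revisited

The pregabalin trial redesigned in [7] has $P_1=0.63$ and $P_2=0.25$. As a hypothetical mechanism, take $w(1)=0.95$ and $w(0)=0.60$, with no delay. About a quarter of the responses are then missing.

The reported success rates tend to $0.729$ and $0.345$. A design that tracks these rates tends to $0.592$ instead of the RSIHR target $0.614$. For the Neyman target $0.527$ it tends to $0.483$, which reverses the intended imbalance. The proposed design converges to the correct value in both cases. These numbers are calculated limits; no simulation was run.

## 4 Concluding Remarks

Under blind reporting, the likelihood ratio between the treatments determines which targets can be attained and how fast. For smooth functions of this ratio, the variance of the proposed design depends on reporting only through the average probability $w(y)$.

Blindness is a substantive assumption. It can fail in a double-blind trial if side effects cause withdrawal. It also excludes the unequal missing rates allowed in [7], so neither model contains the other. Theorem 2.1 quantifies the effect of such departures, but the exact variances are proved only for $\kappa=0$. The exact minimax constant at equal treatments when Theorem 2.4(ii)(b) fails remains open, as do extensions to covariates and more treatments.

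## 5 Appendix

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $j$, $x$ or $\kappa$. In Appendices A and B they are uniform over configurations.

### Appendix A. Proof of Theorem 2.1

**Lemma A.1.** If $a\le p_i\le1-a$ for $i\le\tau_j$, then on $\mathcal M_\kappa$, for all $x\ge0$,
$$P\{|\widehat\lambda_j-\Lambda(\theta)|>C(\kappa+x/\sqrt{\tau_j})\}\le C\exp(-x^2).$$
The same holds for $\widetilde\lambda_j$.

*Proof.* Write $\lambda=\Lambda(\theta)$ and $\pi_i=\pi(\cdot;\lambda,p_i)$. Both estimators are bounded. By enlarging $C$, we may assume that $\tau_j\ge n_0$ and $1\le x\le c\sqrt{\tau_j}$, with $c$ as small as needed.

The gradient of $\ell_j$ at $\lambda$ is
$$S_j=\sum_{i\le\tau_j}R_{ij}Z_i\{X_i-\pi_i(Y_i)\}.$$
Since $p_i(1-\pi_i)f_{\theta_1}=(1-p_i)\pi_if_{\theta_2}$, the conditional mean of the $i$th summand given $\mathcal F_{i-1}$ is
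$$\int z\,(w_{ij1}-w_{ij2})\,p_i(1-\pi_i)f_{\theta_1}\,dm.\tag{A.1}$$
Its norm is at most $C\kappa$. Condition 1 gives $E[\exp(c|Z_i|)\mid\mathcal F_{i-1}]\le C$. Bernstein's inequality for martingales therefore yields
$$|S_j|\le C(\kappa\tau_j+x\sqrt{\tau_j})$$
outside an event of probability $C\exp(-x^2)$.

Throughout $\mathcal L$,
$$-\nabla^2\ell_j\succeq c\sum_{i\le\tau_j}R_{ij}I(Y_i\in B)Z_iZ_i^\top .$$
The summands are bounded. By Assumption 2, the sum of their conditional means has smallest eigenvalue at least $c\tau_j$. Azuma's inequality, applied to each entry, gives a bound of the same form for the sum itself, outside an event of probability $C\exp(-c\tau_j)\le C\exp(-x^2)$.

Off these two events,
$$0\le\ell_j(\widehat\lambda_j)-\ell_j(\lambda)\le|S_j||\widehat\lambda_j-\lambda|-c\tau_j|\widehat\lambda_j-\lambda|^2,$$
which proves the first claim. The correction in (2.1) is an average of bounded martingale differences, so Azuma's inequality gives the second. ∎

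**Upper bound.** Use fair coins up to the last look $j$ with $\tau_j\le an$. For large $n$, $\tau_j\ge an/2$. Choose $\widehat\theta\in\Theta$ measurably to minimize $|\Lambda(\widehat\theta)-\widehat\lambda_j|$. Then
$$|\rho(\widehat\theta)-\rho(\theta)|\le\omega(2|\widehat\lambda_j-\Lambda(\theta)|).$$
Assign a random subset of the remaining patients to treatment 1 so that $N_n=\lceil n\rho(\widehat\theta)\rceil$. This is feasible because $\tau_j\le an$ and $3a\le\rho\le1-3a$. Lemma A.1 gives (i).

**Lower bound.** Put $c_0=f_-/2$. Under $\theta$, report a response at once with probability
$$w_\theta(y)=c_0I(y\in B)/f_{\theta_2}(y),\tag{A.2}$$
and otherwise never. This mechanism is blind, and $2\varepsilon\le w_\theta\le1/2$ on $B$. With $\lambda=\Lambda(\theta)$, the reported responses on treatments 1 and 2 have subdensities
$$c_0I_B\exp(\lambda^\top z)\qquad\text{and}\qquad c_0I_B.$$
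For a given design, the law $\mathbb Q_\lambda$ of the observed trial thus depends only on $\lambda$.

Choose $\theta,\vartheta$ attaining $\omega(t)$ at $t=c(\kappa+x/\sqrt n)$, and put $\lambda^*=\Lambda(\vartheta)$. There are two cases.

Suppose first that $\kappa\le x/\sqrt n$. The subdensities are bounded above and below on $B$, and a response is missing with probability at least $1/2$. Each patient therefore contributes at most $C|\lambda-\lambda^*|^2$ to the Kullback–Leibler divergence. For small $c$, we get $\mathrm{KL}(\mathbb Q_\lambda,\mathbb Q_{\lambda^*})\le Cnt^2\le x^2$.

Suppose next that $\kappa>x/\sqrt n$. Under $\vartheta$, use the reporting probability $w_\vartheta$ on treatment 2 and $w_\vartheta\exp\{(\lambda-\lambda^*)^\top z\}$ on treatment 1. Since $|\lambda-\lambda^*|\le2c\kappa$, this configuration lies in $\mathcal M_\kappa$ for small $c$. Its observed law is exactly $\mathbb Q_\lambda$.

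In both cases, apply the Bretagnolle–Huber inequality
$$P(E)+Q(E^c)\ge\tfrac12\exp\{-\mathrm{KL}(P,Q)\}$$
to the event $E=\{|N_n/n-\rho(\theta)|\ge\omega(t)/2\}$. This proves (ii).

If $\rho$ is a function of $\Lambda$, compactness gives $\omega(t)\to0$ as $t\to0$, and (i) gives consistency. Otherwise, two fixed configurations of the form (A.2) have different targets and the same observed law for every $n$. ∎

### Appendix B. Proof of Theorem 2.2

**Part (i).** Write $\nu=\rho(\theta)$, $L_j=\tau_j^{3/4}$, and
$$D_j=N_{\tau_j}-\tau_j\nu,\qquad U_j=(\tau_j+L_j)(\widehat\rho_j-\nu),\qquad M_j=\sum_{i\le\tau_j}(X_i-p_i),$$
with $D_0=M_0=0$. Before truncation, (2.2) reads $p^{(j+1)}-\nu=(U_j-D_j)/L_j$. Also,
$$D_{j+1}=D_j+\chi_{j+1}(p^{(j+1)}-\nu)+M_{j+1}-M_j.\tag{B.1}$$

Lemma A.1 and Condition 2 give $\|U_j\|_4\le C\sqrt{\tau_j}$. Let $b_n=\sqrt n\log n$, and let $E_n$ be the event that $|U_j|\le b_n$ and $|M_j|\le b_n$ for all $j\le J$. Lemma A.1, Azuma's inequality and a union bound give $P(E_n^c)=O(n^{-10})$.

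On $E_n$, the inequality $D_j>b_n$ implies $p^{(j+1)}\le\nu$. Summing (B.1) from the last index at which $D\le b_n$ gives
$$D_j\le3b_n+\max_{l\le J}\chi_l.$$
The same bound holds for $-D_j$, so $|D_j|\le Cn^{2/3}$. Let $j_0$ be the first index with $\tau_{j_0}\ge n/2$. For large $n$, no truncation occurs on $E_n$ when $j\ge j_0$, and $\chi_{j+1}<L_j$ for $j_0\le j<J$.

For $j_0\le j\le J$, put
$$\gamma_j=\prod_{l=j}^{J-1}\Big(1-\frac{\chi_{l+1}}{L_l}\Big)\le\exp\{-(n-\tau_j)n^{-3/4}\}.$$
Solving (B.1) on $E_n$ gives
$$D_J=\gamma_{j_0}D_{j_0}+\sum_{j=j_0}^{J-1}(\gamma_{j+1}-\gamma_j)U_j+\sum_{j=j_0}^{J-1}\gamma_{j+1}(M_{j+1}-M_j).$$
The first term is $o(1)$. The weights in the last sum are nonrandom and satisfy
$$\sum\chi_{j+1}\gamma_{j+1}^2\le\sum L_j(\gamma_{j+1}-\gamma_j)\le n^{3/4}.$$
That sum therefore has $L^4$ norm $O(n^{3/8})$. Every term is $O(n)$ on $E_n^c$, so
$$\Big\|D_J-\sum_{j=j_0}^{J-1}(\gamma_{j+1}-\gamma_j)U_j\Big\|_4=O(n^{3/8}).\tag{B.2}$$
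The weights in (B.2) are nonnegative and sum to at most one. Hence $\|D_J\|_4\le C\sqrt n$. The second assertion follows from $|p^{(j+1)}-\nu|\le|U_j-D_j|/L_j$.

**A single patient.** Let $E_p$ denote expectation for one patient with $X\sim\text{Bernoulli}(p)$, response $Y$ under $\theta$, and $P(R=1\mid X,Y)=w(Y)$. Put $\pi=\pi(\cdot;\Lambda(\theta),p)$ and
$$\psi=\mathbf K(p)^{-1}Rz(Y)\{X-\pi(Y)\}-e\,\frac{X-p}{p(1-p)}.\tag{B.3}$$
The matrix $\mathbf K(p)$ is nonsingular because $w\ge\varepsilon$ almost everywhere on $B$.

The first term of (B.3) has mean zero and covariance $\mathbf K(p)^{-1}$. Since $z^\top e=1$,
$$\mathbf K(p)e=p\int z(1-\pi)wf_{\theta_1}\,dm=(1-p)\int z\pi wf_{\theta_2}\,dm.$$
The term subtracted in (B.3) is therefore the conditional mean of the first term given $X$. Hence
$$E_p[\psi\mid X]=0,\qquad E_p\psi\psi^\top=\boldsymbol\Sigma(p).\tag{B.4}$$

**Part (ii).** Now $\nu=\rho(\theta)$ and $\lambda=\Lambda(\theta)$ denote the limits, and $\lambda_n=\Lambda(\theta^{(n)})$. The quantities $D_j$, $U_j$ and $S_j$ are computed at $\theta^{(n)}$. Part (i) gives
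$$n^{-1}\sum_{i\le n}E(p_i-\nu)^2\to0.\tag{B.5}$$

Take any $j=j_n\le J$ with $\tau_j/n\to1$. For every fixed $g$ with $|g(x,y,r)|\le C|z(y)|^2$, we claim that
$$n^{-1}\sum_{i\le\tau_j}g(X_i,Y_i,R_{ij})\to E_\nu g(X,Y,R)\quad\text{in }L^1,\tag{B.6}$$
and that the same holds for the average of the conditional means. Replacing $(p_i,\theta^{(n)})$ by $(\nu,\theta)$ in the conditional means changes their average by $o(1)$ in $L^1$, by (B.5). Their limit then follows from (2.3) and dominated convergence. The remaining martingale average has variance $O(1/n)$, which proves the claim.

Let $\psi_{ni}$ be (B.3) evaluated at $(X_i,Y_i,R_{iJ})$, with the matrix fixed at $\mathbf K(\nu)^{-1}$ and with $(\lambda_n,p_i)$ used elsewhere. By (A.1), these are martingale differences. Their conditional fourth moments are bounded. Replacing $(\lambda_n,p_i)$ by $(\lambda,\nu)$ changes $\psi_{ni}$ by at most
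$$C|Z_i|^2(|\lambda_n-\lambda|+|p_i-\nu|).$$
By (B.4)–(B.6) and the martingale central limit theorem,
$$W_n:=n^{-1/2}\sum_{i\le n}\psi_{ni}\xrightarrow{D}\mathrm N(0,\boldsymbol\Sigma(\nu)).$$
Burkholder's inequality shows that $W_n$ is bounded in $L^4$.

By Lemma A.1, $\widehat\lambda_j\to\lambda$ in probability, so $\nabla\ell_j(\widehat\lambda_j)=0$ with probability tending to one. Consider the segment from $\lambda_n$ to $\widehat\lambda_j$. On it, $-n^{-1}\nabla^2\ell_j$ differs from its value computed with $(\lambda,\nu)$ by at most
$$\frac Cn\sum_{i\le n}|Z_i|^3\big(|\widehat\lambda_j-\lambda|+|\lambda_n-\lambda|+|p_i-\nu|\big)=o_P(1).$$
The latter value tends to $\mathbf K(\nu)$ by (B.6). Thus
$$\sqrt n(\widehat\lambda_j-\lambda_n)=\mathbf K(\nu)^{-1}S_j/\sqrt n+o_P(1).$$

Next, $S_J-S_j$ is a sum of martingale differences, where $R_{ij}=0$ for $i>\tau_j$. Since $R_{ij}\le R_{iJ}$, applying (B.6) at both looks gives
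$$E|S_J-S_j|^2\le E\sum_{i\le n}(R_{iJ}-R_{ij})|Z_i|^2=o(n).$$
The correction sums in (2.1) at looks $j$ and $J$ also differ by $o_P(\sqrt n)$. Hence $\sqrt n(\widetilde\lambda_j-\lambda_n)=W_n+o_P(1)$. The delta method and the $L^4$ bounds give
$$\|U_j/\sqrt n-\dot\varphi^\top W_n\|_2\to0.$$

The sequence $j_n$ was arbitrary, so this convergence is uniform over $n-n^{4/5}\le\tau_j\le n$. By Assumption 1 and the bound on $\gamma_j$, these indices carry total weight $1-o(1)$ in (B.2). Therefore $\|D_J/\sqrt n-\dot\varphi^\top W_n\|_2\to0$. This gives the normal limit, and part (i) gives convergence of the moments. ∎

### Appendix C. Proof of Theorem 2.3

Put $dG_k=wf_{\theta_k}dm$ and $q_k=\int dG_k<1$. Define the Hilbert norms
$$\|g\|_{(k)}^2=\int g^2dG_k+\frac{(\int g\,dG_k)^2}{1-q_k}.$$
The next lemma is a projection calculation of the kind used in shadow-variable models [13].

**Lemma C.1.** The matrix $\boldsymbol\Sigma(p)$ is nonsingular for $0<p<1$. For $0\le p\le1$,
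$$h^\top\mathbf I(p)h=\min_{g\in L^2(G_1+G_2)}\big\{p\|h^\top z+g\|_{(1)}^2+(1-p)\|g\|_{(2)}^2\big\}.\tag{C.1}$$
For $h\ne0$, this function of $p$ is continuous and strictly concave.

*Proof.* Let $0<p<1$. If $v^\top\psi=0$ almost surely, the event $R=0$ shows that $v^\top e=0$. The event $R=1$ then gives $v^\top\mathbf K(p)^{-1}z=0$ almost everywhere on $B$, so $v=0$. This proves nonsingularity.

Consider functions $S$ of the patient's observed data that satisfy $E_p[S\mid X]=0$ and equal $Xh^\top z(Y)+g(Y)$ when $R=1$. Each $g$ determines one such $S$, and $E_pS^2$ is the expression minimized in (C.1). Since $E_p[X\mid Y,R=1]=\pi(Y)$, we have $E_p[\psi S]=h$.

Put $S^*=h^\top\boldsymbol\Sigma(p)^{-1}\psi$. Then
$$E_p(S-S^*)^2=E_pS^2-h^\top\boldsymbol\Sigma(p)^{-1}h.$$
When $R=1$, the coefficient of $X$ in $\psi$ is $\boldsymbol\Sigma(p)z$. By (B.4), $S^*$ is therefore itself of the required form. This proves (C.1) for $0<p<1$. The choices $g=0$ and $g=-h^\top z$ prove it at the endpoints and give continuity there.

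A minimum of affine functions is concave. Suppose it were affine on an interval. A minimizer $g$ at an interior point would then be a minimizer throughout the interval. The first-order conditions at two values of $p$ would force both $g=0$ and $h^\top z+g=0$ almost everywhere on $B$. Hence $h=0$. ∎

**Submodels.** Suppose that $\theta_1\ne\theta_2$, and put $\mu_k=\nabla A(\theta_k)$. The derivative of $\Lambda$ maps $(v_1,v_2)$ to
$$(\mu_2^\top v_2-\mu_1^\top v_1,\ v_1-v_2).$$
It is onto because $\mu_1\ne\mu_2$. Given $h$, choose a preimage $v$ and put $s_k=v_k^\top(T-\mu_k)$. Then $s_1-s_2=h^\top z$.

For bounded $b$ and small $t$, use the parameter $\theta+tv$. Report a response at once with probability $w(1+tb)$, and otherwise never. The hypotheses on $w$ make this a blind configuration.

By dominated convergence, the Fisher information for $t$ from one patient on treatment $k$ tends to $\|s_k+b\|_{(k)}^2$ as $t\to0$. The chi-square divergence from $t=0$, divided by $t^2$, has the same limit. Put
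$$\iota(p,b)=p\|s_1+b\|_{(1)}^2+(1-p)\|s_2+b\|_{(2)}^2.$$
Bounded functions are dense in $L^2(G_1+G_2)$, so Lemma C.1 gives $\inf_b\iota(p,b)=h^\top\mathbf I(p)h$.

**Part (i).** Take $h=\boldsymbol\Sigma(\nu)\dot\varphi$. Given $\zeta>0$, choose $b$ with $\iota(\nu,b)\le\sigma^2+\zeta$. For $r>0$ let
$$\mathcal R_n=\sup_{|t|\le r/\sqrt n}n^{-1}E_t\{N_n-n\rho(\theta+tv)\}^2.$$
It suffices to consider subsequences on which $\mathcal R_n$ is bounded. On these, $E_tN_n/n\to\nu$ uniformly in $t$. The allocation probabilities contribute no score, and the patients' scores are martingale differences. The information of the trial is therefore $I_n(t)=n\{\iota(\nu,b)+o(1)\}$.

The van Trees inequality [19] states that the Bayes squared error for estimating a smooth function $g(t)$ is at least
$$\frac{\{Eg'(t)\}^2}{EI_n(t)+I_{\rm prior}},$$
where the prior density is absolutely continuous and vanishes at the endpoints of its support. The squared-cosine prior on $[-r/\sqrt n,r/\sqrt n]$ has $I_{\rm prior}\le10n/r^2$. Taking $g(t)=\rho(\theta+tv)$, for which $g'(0)=\sigma^2$, gives
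$$\liminf\mathcal R_n\ge\frac{\sigma^4}{\sigma^2+\zeta+10/r^2}.$$
Let $\zeta\to0$ and $r\to\infty$ sufficiently slowly with $n$. The resulting configurations converge to $(\theta,w)$ and prove (i) when $\theta_1\neq\theta_2$.

If $\theta_1=\theta_2$, apply this result at interior points with unequal components that tend to $\theta$. The quantity $\sigma^2$ is continuous near $\theta$, so a diagonal sequence proves (i).

**Part (ii).** Fix $h$ and $\zeta>0$. By continuity and compactness of $[0,1]$, there is a finite set of bounded functions $b$ over which
$$\min_b\iota(p,b)\le h^\top\mathbf I(p)h+\zeta\quad\text{for every }p\in[0,1].$$
For patient $i$, use the first minimizer $b_i$ at $p_i$. This mechanism is blind, because $p_i$ is determined before $X_i$ is drawn. With $t=r/\sqrt n$ and $0<r\le1$, the configurations converge to $(\theta,w)$.

Let $\mathscr L_i$ be the likelihood ratio of the first $i$ patients' observed data against $t=0$. Then
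$$E_0[\mathscr L_i^2\mid\text{earlier observations}]=\mathscr L_{i-1}^2\Big[1+\frac{r^2}n\{\iota(p_i,b_i)+o(1)\}\Big],$$
uniformly in $i$ and the history. Hence $E_0\mathscr L_i^2\le\exp(Cr^2)$, where $C$ may depend on $h$ and $\zeta$. Since $E_0\mathscr L_i=1$, the Cauchy–Schwarz inequality gives $E_0|\mathscr L_i^2-1|\le Cr$. Summing the displayed recursion yields
$$r^{-2}\operatorname{Var}_0\mathscr L_n\le\int h^\top\mathbf I(p)h\,d\Gamma(p)+\zeta+Cr+o(1).$$

Local unbiasedness gives
$$\operatorname{Cov}_0(N_n/\sqrt n,\mathscr L_n/r)=\frac{E_tN_n-E_0N_n}{r\sqrt n}\to h^\top\dot\varphi.$$
Expand $\operatorname{Var}_0(N_n/\sqrt n-\mathscr L_n/r)\ge0$. Letting $n\to\infty$, then $r\to0$, then $\zeta\to0$ proves (2.4).

Finally, $\Gamma$ has mean $\nu$ because $E_0N_n/n\to\nu$. Take $h=\boldsymbol\Sigma(\nu)\dot\varphi\ne0$. Unless $\Gamma$ is a point mass, strict concavity gives $\int h^\top\mathbf I(p)h\,d\Gamma<\sigma^2$. Since $h^\top\dot\varphi=\sigma^2$, the bound (2.4) then exceeds $\sigma^2$. ∎

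### Appendix D. Proofs of Theorem 2.4 and Corollary 2.5

**Theorem 2.4(i).** Necessity follows from Theorem 2.1, since $\Lambda(\eta,\eta)=0$. Conversely, suppose that $\rho(\eta,\eta)=\nu_0$ on $H$. Write $\theta=(\eta+\delta,\eta)$ and
$$\bar\mu=\int_0^1A'(\eta+s\delta)\,ds,\qquad r(\eta,\delta)=\int_0^1\partial_1\rho(\eta+s\delta,\eta)\,ds.$$
On $\Theta$ we have $\Lambda=(-\delta\bar\mu,\delta)^\top$ and $\rho=\nu_0+\delta r$.

Because $A''>0$, the map $\theta\mapsto(\bar\mu,\delta)$ is a diffeomorphism on a slightly larger open square. Using a cutoff, we may write $r=k(\bar\mu,\delta)$ on $\Theta$, where $k$ is a compactly supported $C^1$ function on $\mathbb R^2$. Define
$$\varphi(\lambda_0,\lambda_1)=\nu_0+\lambda_1k(-\lambda_0/\lambda_1,\lambda_1),\qquad\varphi(\lambda_0,0)=\nu_0.$$

This function is continuous, and it is constant near every point $(\lambda_0,0)$ with $\lambda_0\ne0$. For $\lambda_1\ne0$ its gradient is
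$$(-\partial_1k,\ k-s\,\partial_1k+\lambda_1\partial_2k),$$
evaluated at $(s,\lambda_1)$ with $s=-\lambda_0/\lambda_1$. This is bounded because $k$ has compact support. Thus $\varphi$ is Lipschitz, and $C^1$ off the origin. Truncating it to $[2a,1-2a]$ changes nothing near $\Lambda(\Theta)$, so Condition 2 holds.

**(b) implies (c).** The $C^2$ function $r-b_0-b_1\bar\mu$ vanishes when $\delta=0$ and $\eta\in H$. On $\Theta$ it therefore equals $\delta\widetilde k(\bar\mu,\delta)$, with $\widetilde k$ compactly supported and $C^1$. Take
$$\varphi=\nu_0+b_0\lambda_1-b_1\lambda_0+\lambda_1^2\widetilde k(-\lambda_0/\lambda_1,\lambda_1),$$
with the last term equal to zero at $\lambda_1=0$. That term is $O(\lambda_1^2)$ and has gradient $O(|\lambda_1|)$, so it is $C^1$ everywhere. Truncate as before.

**(c) implies (a).** This is Theorem 2.2(ii).

**(a) implies (b).** We use a limit-experiment argument in the spirit of [20], with the laws $\mathbb Q_\lambda$ of Appendix A. All parameters $(\eta,\eta)$ give the same observed law $\mathbb Q_0$. Under it, $\Xi_n=\sqrt n(N_n/n-\nu_0)$ has a normal limit. In particular, $n^{-1}\sum p_i\to\nu_0$ in probability.

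The patients' scores $s_i$ for $\lambda$ at zero are bounded martingale differences. Their conditional covariances are $p_i$ times a fixed matrix. Hence
$$\Delta_n=n^{-1/2}\sum_{i\le n} s_i\xrightarrow{D}\mathrm N(0,\Omega),\qquad n^{-1}\sum_{i\le n} s_is_i^\top\xrightarrow{P}\Omega$$
for a fixed matrix $\Omega$.

If $\sqrt n\lambda_n\to h$, the $i$th factor of the likelihood ratio is $1+\lambda_n^\top s_i+O(1/n)$, and the remainder has conditional mean zero. Expanding the logarithm gives
$$\log\frac{d\mathbb Q_{\lambda_n}}{d\mathbb Q_0}=h^\top\Delta_n-\tfrac12h^\top\Omega h+o_P(1).$$
Choose a subsequence on which $(\Xi_n,\Delta_n)$ converges in law to $(\Xi,\Delta)$ under $\mathbb Q_0$. This choice does not involve $\eta$.

For interior $\eta$, take $\theta^{(n)}=(\eta+t/\sqrt n,\eta)$ with the mechanism (A.2), which then does not vary with $n$. These configurations converge, and
$$\sqrt n\Lambda(\theta^{(n)})\to th_\eta,\qquad h_\eta=(-A'(\eta),1)^\top.$$
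By (a), the limit law of $\Xi_n$ has mean $t\,\partial_1\rho(\eta,\eta)$. By Le Cam's third lemma [21, Theorem 6.6], that law is the null limit law weighted by the limiting likelihood ratio. Thus
$$t\,\partial_1\rho(\eta,\eta)=E\big[\Xi\exp\{th_\eta^\top\Delta-\tfrac12t^2h_\eta^\top\Omega h_\eta\}\big].$$
Since $E\Xi^2<\infty$ and $\Delta$ is normal, we may differentiate at $t=0$. This gives
$$\partial_1\rho(\eta,\eta)=h_\eta^\top E[\Xi\Delta],$$
which is affine in $A'(\eta)$. Continuity extends the identity to all of $H$. ∎

**Corollary 2.5.** Under (2.6), $\operatorname{logit}\rho$ is linear in $\Lambda$, which gives (i). For $d=1$ we have $\rho(\eta,\eta)=1/2$ and $\partial_1\rho(\eta,\eta)=u'(\eta)/4$. So (ii) follows from Theorem 2.4.

For (iii), let $d\ge2$ and suppose that a consistent design exists. By Theorem 2.1, $u(\theta_1)-u(\theta_2)$ is constant on the level sets of $\Lambda$. At an interior point with $\theta_1\ne\theta_2$, the derivative of $\Lambda$ is onto. The level set there is a manifold with tangent space
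$$\{(v,v):v\perp\mu_1-\mu_2\}.$$

The map $\nabla A$ is a diffeomorphism from the interior of $H$ onto an open set. On that set define $F(\nabla A(\eta))=\nabla u(\eta)$. The description of the tangent space shows that
$$F(\mu_1)-F(\mu_2)=b(\mu_1,\mu_2)(\mu_1-\mu_2)$$
for a scalar $b(\mu_1,\mu_2)$.

Sum this identity around a nondegenerate triangle. Linear independence of two sides shows that the three scalars agree. Since $d\ge2$, any two pairs of points can be linked by such triangles through one further point in general position. Hence $b$ is a constant $b_1$, and $\nabla u=b_0+b_1\nabla A$. Integrating over the convex set $H$ gives (2.6). ∎
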